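\documentclass[12pt,twoside,reqno]{amsart}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\subreg}{subreg}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\bx}{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Exact Criteria for Metric Subregularity in Lebesgue Spaces]
{Exact Criteria for Metric Subregularity of Joint Pointwise and Integral Constraints in Reflexive Lebesgue Spaces}
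\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study metric subregularity in $L^p$, $1<p<\infty$, over a nonatomic probability space. The system joins a pointwise constraint with a constraint $P(x)\in\Lambda$, where $P$ agrees to first order in the $L^1$ norm with a Lipschitz integral functional, as endpoint maps of control systems smooth in the state do. Let $\Lambda\subset\R^m$ be any closed set and suppose that the reference point is not a Pontryagin extremal of $P$. We prove that, relative to the pointwise constraint, metric subregularity is equivalent to metric regularity, and we compute their common modulus by a pointwise formula. For equations with values in any Banach space, subregularity holds exactly when the system reduces locally to a metrically regular system of finitely many equations. For convex $\Lambda\subset\R^m$, we give a necessary and sufficient condition at every nondegenerate point. Directional versions hold for semialgebraic pointwise data under a first-order surjectivity condition. For continuously differentiable integrands, we identify classes in which pseudo-normality and quasi-normality are necessary as well as sufficient.
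\end{abstract}

\maketitle

\section{Introduction}
We study the joint constraint system
\begin{equation}\label{eq:model}
 g(\omega,x(\omega))\in\Gamma(\omega)\quad\text{for a.e. }\omega\in\Omega,
 \qquad P(x)\in\Lambda,
\end{equation}
in $X:=L^p(\Omega;\R^n)$, where $1<p<\infty$ and $(\Omega,\Sigma,\mu)$ is a complete nonatomic probability space. Here $g:\Omega\times\R^n\to\R^l$ is a Carath\'eodory function with $|g(\omega,\xi)|\le g_0(\omega)+c_0|\xi|$ for some $g_0\in L^p$, the mapping $\Gamma$ is measurable with nonempty closed values, $P$ maps $X$ into a Banach space $Y$, and $\Lambda\subset Y$ is closed. In optimal control, $x$ is the control, the first constraint may express bounds, switching or complementarity, and the second is a terminal condition.

Metric subregularity is valued as a constraint qualification because it is usually much weaker than metric regularity. In finite dimensions it holds for every polyhedral mapping \cite{Rob}. On the other hand, it is unstable under small perturbations \cite{DGKO}, and it is normally verified through conditions that are only sufficient. These include the directional conditions of Gfrerer \cite{Gfr}, the test for joint systems of Gfrerer and Ye \cite{GY}, and pseudo-normality and quasi-normality \cite{BO,BYZ}. Mao and Ye \cite{MY} carried such conditions over to Asplund spaces and introduced joint directional pseudo-normality and quasi-normality.

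This raises the question of what subregularity amounts to in the Asplund spaces used in control, and of how far the sufficient conditions are from being necessary. The abstract calculus gives little guidance. Pointwise defined sets in Lebesgue spaces typically lack sequential normal compactness \cite{Meh}, and their limiting normal cones lose the nonconvex pointwise structure \cite{MW}. Harder and Wachsmuth \cite{HW} recovered pointwise M-stationarity for a class of complementarity problems, and Bivas and Minkov \cite{BM} obtained a sufficient condition for metric regularity of differential inclusions from the Clarke tangent cone. On the side of necessity, the closest result known to us is that of Behling and Iusem \cite{BI}: for smooth equations in finite dimensions, an error bound forces the Jacobian to have locally constant rank on the solution set.

We show that exact answers exist for \eqref{eq:model}, with arbitrary closed pointwise sets and Lipschitz integrands. The reason is a difference of scales. Changing $x$ on a set of small measure $\theta$ moves $P(x)$ by an amount of order $\theta$. A correction of $L^p$ norm $\eta$ can alter the contribution of that set only by $O(\theta^{1-1/p}\eta)$. Such a needle variation therefore acts as a perturbation of the right-hand side which the correction cannot undo. In this way an estimate for one right-hand side gives estimates for nearby ones. Needle variations based on Lyapunov's theorem are classical \cite{LY}, and so is the slope method \cite{Iof} that we use for the upper bound on the modulus. Related effects of nonatomicity on minimizers and subgradients of integral functionals appear in \cite{Gin,GP}.

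All results assume that $P$ is \emph{integrally smooth} (Definition~\ref{def:smooth}). They are as follows.
\begin{itemize}
\item Subregularity of \eqref{eq:model} in one admissible direction forces a global error bound for the pointwise constraint (Theorem~\ref{thm:pointwise}). It then remains to study $P(x)\in\Lambda$ relative to that constraint.
\item If $\Lambda\subset\R^m$ is closed and the reference point is not extremal, then the moduli of subregularity and regularity coincide and are given by a pointwise formula. The same holds directionally for tame data under a surjectivity condition, or a rank condition in the case of equations (Theorem~\ref{thm:main}). With a $C^1$ integrand and $g(\omega,\xi)=\xi$, the joint conditions of \cite{MY} are then necessary (Corollary~\ref{cor:MY}).
\item A system of equations with values in any Banach space is subregular exactly when it reduces locally to a finite, metrically regular system (Theorem~\ref{thm:equations}). No normal compactness is assumed.
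\item Near a nondegenerate point, a subregular system with closed $\Lambda\subset\R^m$ is regular on an open dense subset of its feasible set (Theorem~\ref{thm:dense}). For convex $\Lambda$ we obtain an exact criterion, which also covers extremal points (Theorem~\ref{thm:convex}).
\end{itemize}

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} computes the moduli, and Section~\ref{sec:extremal} treats points that may be extremal. Section~\ref{sec:app} contains applications and examples, and Section~\ref{sec:con} concludes.

\subsection*{Notation}
We put $q:=p/(p-1)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_s$ is the norm of $L^s$. Unless stated otherwise, $Y=\R^m$ with $m\ge1$. Its standard basis is $e_1,\dots,e_m$, and $e_{m+i}:=-e_i$. The characteristic function of a set $E$ is $1_E$, and $\delta_E$ is its indicator function. We write $T$, $\widehat N$ and $N$ for the contingent, Fr\'echet normal and limiting normal cones, and $\widehat\partial$, $\partial$ for the corresponding subdifferentials \cite{RW}. In finite dimensions, $N(y;\Lambda;v)$ consists of the limits of $\lambda_k\in\widehat N(y+t_kv_k;\Lambda)$ with $t_k\downarrow0$ and $v_k\to v$. The directional subdifferential $\partial f(\xi;d)$ is defined likewise. The zero direction gives the usual limiting objects.

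\section{Preliminaries}\label{sec:pre}
Put $\gamma(\omega,\xi):=\dist(g(\omega,\xi),\Gamma(\omega))$ and $C(\omega):=\{\xi\mid\gamma(\omega,\xi)=0\}$, and let
\begin{gather*}
 K:=\{x\in X\mid x(\omega)\in C(\omega)\text{ a.e.}\},\qquad
 \cF:=\{x\in K\mid P(x)\in\Lambda\},\\
 \rho(x):=\dist(P(x),\Lambda).
\end{gather*}
We fix $\bx\in\cF$. Since $\mu$ is complete, Castaing representations and the measurable projection and selection theorems are available \cite[Chapter~III]{CV}.

\subsection{Directional Moduli}
Let $F(x):=(g(\cdot,x)-\Lambda_1)\times(P(x)-\Lambda)$, where $\Lambda_1$ is the set of $L^p$ selections of $\Gamma$. With the sum norm,
\[
 \dist(0,F(x))=\|\gamma(\cdot,x)\|_p+\rho(x).
\]
Let $G(x):=P(x)-\Lambda$ for $x\in K$, and $G(x):=\emptyset$ otherwise.

\begin{definition}[cf.\ \cite{Gfr}]
Let $M$ be $F$ or $G$, and let $u\in X$. The modulus $\reg(M;\bx,u)$ is the infimum of all $\kappa>0$ for which there is $\delta>0$ such that
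\begin{equation}\label{eq:reg}
 \dist(x,M^{-1}(y))\le\kappa\dist(y,M(x))
\end{equation}
whenever $x=\bx+tu'$, $0<t<\delta$, $\|u'-u\|_p<\delta$, $\|y\|<\delta t$ and $\dist(y,M(x))<\delta t$. Allowing only $y=0$ defines $\subreg(M;\bx,u)$. We call $M$ \emph{metrically regular}, respectively \emph{subregular}, in the direction $u$ if the corresponding modulus is finite.
\end{definition}

For continuous $P$ and $u=0$ these are the ordinary moduli. For $y=0$, the restriction on the residual affects only the constant, since $\dist(x,\cF)\le t\|u'\|_p$. Hence subregularity in the direction $u$ means, as in \cite{MY}, that an error bound holds on a directional neighborhood
\[
 \mathcal V_\delta:=\{\bx+tu'\mid 0<t<\delta,\ \|u'-u\|_p<\delta\}.
\]
We call $u$ \emph{admissible} if $\dist(0,F(\bx+t_ku_k))=o(t_k)$ for some $t_k\downarrow0$ and $u_k\to u$. In all other directions $F$ is trivially subregular.

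\subsection{Integral Smoothness and Needle Variations}
\begin{definition}\label{def:smooth}
Let $Y$ be a Banach space. The mapping $P$ is \emph{integrally smooth} at $z\in X$ if there is $\varphi_z:\Omega\times\R^n\to Y$ with the following properties. It is strongly measurable in $\omega$, Lipschitz in $\xi$ uniformly in $\omega$, and $\varphi_z(\omega,z(\omega))=0$. With $\Phi_z(x):=\int_\Omega\varphi_z(\omega,x(\omega))\,d\mu$, for every $\varepsilon>0$ we have
\begin{equation}\label{eq:H}
 \|P(x)-P(x')-\Phi_z(x)+\Phi_z(x')\|\le\varepsilon\|x-x'\|_1
\end{equation}
for all $x,x'$ in some ball of $X$ around $z$.
\end{definition}

The integrand need not be differentiable. Integral functionals with uniformly Lipschitz integrands are integrally smooth, and so are endpoint maps (Proposition~\ref{prop:ode}). \emph{From now on, $P$ is integrally smooth at $\bx$.} We write $\varphi$, $\Phi$ for $\varphi_{\bx}$, $\Phi_{\bx}$, and $\ell$ for a Lipschitz constant of $\varphi(\omega,\cdot)$. Near $\bx$, the mapping $P$ is Lipschitz for $\|\cdot\|_1\le\|\cdot\|_p$ with constant $L:=\ell+1$.

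\begin{lemma}\label{lem:compare}
Let \eqref{eq:H} hold for $\bx$ with constant $\varepsilon$ on an open ball $U$, and let $P$ be integrally smooth at $z\in U$. Then $\Phi_z-\Phi$ is $\varepsilon$-Lipschitz on $X$ for $\|\cdot\|_1$.
\end{lemma}
\begin{proof}
Let $x,x'\in X$ and $\varepsilon'>0$. Partition $\Omega$ into finitely many sets $E_j$, and let $x_j$, $x_j'$ equal $x$, $x'$ on $E_j$ and $z$ elsewhere. If all $\mu(E_j)$ are small, these points are close to $z$. Subtracting the two instances of \eqref{eq:H} gives
\[
 |(\Phi_z-\Phi)(x_j)-(\Phi_z-\Phi)(x_j')|\le(\varepsilon+\varepsilon')\int_{E_j}|x-x'|\,d\mu .
\]
Sum over $j$ and let $\varepsilon'\downarrow0$.
\end{proof}

In particular, the integrand is unique up to a null set. We call $E\in\Sigma$ \emph{$\theta$-balanced} for a finite list of integrable functions $\psi$ with finite-dimensional values if $\mu(E)=\theta$ and $\int_E\psi\,d\mu=\theta\int_\Omega\psi\,d\mu$ for each of them.

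\begin{lemma}\label{lem:needle}
Let $x,w_1,\dots,w_N\in K$, and prescribe a finite list of integrable functions. For $\alpha\in[0,1/N]^N$ there are disjoint $\alpha_i$-balanced sets $E_i(\alpha_i)$ with the following property. The point $x_\alpha\in K$, equal to $w_i$ on $E_i(\alpha_i)$ and to $x$ elsewhere, depends continuously on $\alpha$, and for $s\in\{1,p\}$,
\begin{equation}\label{eq:needle}
\begin{aligned}
 \Phi(x_\alpha)-\Phi(x)&=\sum_i\alpha_i\bigl(\Phi(w_i)-\Phi(x)\bigr),\\
 \|x_\alpha-x\|_s^s&=\sum_i\alpha_i\|w_i-x\|_s^s .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Add $\varphi(\cdot,w_i)-\varphi(\cdot,x)$ and $|w_i-x|^s$ to the list. By Lyapunov's theorem \cite[Chapter~IX]{DU}, a nonatomic vector measure with finite-dimensional values has convex range. Repeated halving, followed by increasing unions, thus gives an increasing family of $\theta$-balanced sets $A(\theta)$, $0\le\theta\le1$. Take $E_i(\alpha_i):=A(\frac{i-1}N+\alpha_i)\setminus A(\frac{i-1}N)$.
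\end{proof}

\begin{definition}
A point $z\in K$ at which $P$ is integrally smooth is \emph{extremal} if there is $\lambda\ne0$ such that
\begin{equation}\label{eq:extremal}
 \ip{\lambda}{\varphi_z(\omega,\xi)}\ge0\quad\text{for all }\xi\in C(\omega),\ \text{for a.e. }\omega .
\end{equation}
It is \emph{degenerate} if there is $\lambda\ne0$ for which equality holds throughout \eqref{eq:extremal}.
\end{definition}

Condition \eqref{eq:extremal} is Pontryagin's minimum condition for $P$ alone, with no objective function. By measurable selection, it is equivalent to $\ip{\lambda}{\Phi_z(w)}\ge0$ for all $w\in K$. The set $\Phi_z(K)$ contains $0$ and is convex by Lemma~\ref{lem:needle}. Hence $z$ is nonextremal exactly when $0\in\operatorname{int}\Phi_z(K)$, and nondegenerate exactly when $\operatorname{int}\Phi_z(K)\ne\emptyset$.

\subsection{Pointwise Slopes}
We call the data \emph{tame} if, for a.e.\ $\omega$, the set $C(\omega)$ is semialgebraic and $\varphi(\omega,\cdot)$ is either semialgebraic or $C^1$ near $\bx(\omega)$. No uniformity in $\omega$ is required. Put
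\[
 T_K:=\{h\in X\mid h(\omega)\in T(\bx(\omega);C(\omega))\text{ a.e.}\},
\]
and let $x[h,t]\in K$ be a measurable pointwise projection of $\bx+th$ onto $C$. A bounded semialgebraic function of $t$ has a limit as $t\downarrow0$. So for tame data the directional derivative $\varphi'(\omega;\cdot)$ at $\bx(\omega)$ exists, and dominated convergence gives
\[
 P'(\bx;h)=\int_\Omega\varphi'(\omega;h(\omega))\,d\mu,\qquad
 \frac{x[h,t]-\bx}{t}\to h\ \text{ in }X\quad(h\in T_K).
\]
The derivative of $P$ is a Hadamard derivative, since $P$ is Lipschitz. We consider directions $u$ that satisfy
\begin{equation}\tag{D}\label{eq:D}
 u=0,\qquad\text{or the data are tame and }u\in T_K,
\end{equation}
and we put $v:=P'(\bx;u)$. With $f_{\lambda,\omega}:=\ip{\lambda}{\varphi(\omega,\cdot)}+\delta_{C(\omega)}$, define
\begin{align*}
 S_{\lambda,u}(\omega)&:=\dist\bigl(0,\partial f_{\lambda,\omega}(\bx(\omega);u(\omega))\bigr),\\
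 \sigma(\bx,u)&:=\inf\bigl\{\|S_{\lambda,u}\|_q\bigm|\lambda\in N(P(\bx);\Lambda;v),\ |\lambda|=1\bigr\},
\end{align*}
with $\inf\emptyset=\infty$. For $\xi\in C(\omega)$ and $r>0$, let
\[
 a_\lambda^r(\omega,\xi):=\sup\Bigl\{\frac{(f_{\lambda,\omega}(\xi)-f_{\lambda,\omega}(\xi'))_+}{|\xi-\xi'|}
 \Bigm|\xi'\in C(\omega),\ 0<|\xi'-\xi|<r\Bigr\},
\]
with $\sup\emptyset=0$. As $r\downarrow0$, this decreases to the \emph{slope} $a_\lambda(\omega,\xi)\le\ell|\lambda|$. Both functions are jointly measurable, because the supremum may be taken over a Castaing representation. By the projection theorem,
\[
 b_\lambda^{t,\delta}(\omega):=\inf\{a_\lambda(\omega,\xi)\mid\xi\in C(\omega),\ |\xi-\bx(\omega)-tu(\omega)|<\delta t\}
\]
is measurable, where we assign the value $\ell|\lambda|$ if the set is empty.

We have $\dist(0,\partial f_{\lambda,\omega}(\xi))\le a_\lambda(\omega,\xi)\le\dist(0,\widehat\partial f_{\lambda,\omega}(\xi))$. The second inequality is immediate. The first follows from the sum rule, since $\xi$ locally minimizes $f_{\lambda,\omega}+c|\cdot-\xi|$ for every $c>a_\lambda(\omega,\xi)$. Therefore $S_{\lambda,u}=\lim_{\delta\downarrow0}\liminf_{t\downarrow0}b_\lambda^{t,\delta}$ pointwise. Under \eqref{eq:D}, the inner limit exists. For $u=0$ this follows from monotonicity, and for semialgebraic data from the Tarski--Seidenberg theorem. A $C^1$ integrand may be replaced by its linearization, which changes $b_\lambda^{t,\delta}$ by $o(1)$. Consequently,
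\begin{equation}\label{eq:S}
 \|S_{\lambda,u}\|_q=\lim_{\delta\downarrow0}\lim_{t\downarrow0}\|b_\lambda^{t,\delta}\|_q .
\end{equation}
Moreover, $S_{\lambda,u}(\omega)$ is $\ell$-Lipschitz in $\lambda$. Thus $\sigma(\bx,u)>0$ is equivalent to the implication
\begin{equation}\label{eq:NA}
 \lambda\in N(P(\bx);\Lambda;v),\quad
 0\in\partial f_{\lambda,\omega}(\bx(\omega);u(\omega))\text{ a.e.}
 \quad\Longrightarrow\quad\lambda=0 .
\end{equation}

The next estimate expresses the difference of scales described in the introduction.

\begin{lemma}\label{lem:upper}
Let $|\lambda|=1$, $r>0$ and $x,x_1,x_2\in K$, with $\mu\{x_1\ne x\}\le\theta$. Put $h:=x_2-x_1$. Then
\[
 \ip{\lambda}{\Phi(x_1)-\Phi(x_2)}\le
 \Bigl(\|a_\lambda^r(\cdot,x)\|_q+\ell\theta^{1/q}+\ell\bigl(\|h\|_p/r\bigr)^{p-1}\Bigr)\|h\|_p .
\]
\end{lemma}
\begin{proof}
The integrand on the left is at most $\ell|h|$ on $\{x_1\ne x\}$, at most $\ell r^{1-p}|h|^p$ on $\{|h|\ge r\}$, and at most $a_\lambda^r(\cdot,x)|h|$ elsewhere. Apply H\"older's inequality.
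\end{proof}

\begin{lemma}\label{lem:limit}
Assume \eqref{eq:D}, and let $|\lambda|=1$ and $t_k\downarrow0$.
\begin{enumerate}
\item[\rm(i)] Let $z_k\in K$ satisfy $(z_k-\bx)/t_k\to u$. If $z_k$ locally minimizes $\ip{\lambda}{\Phi}+c_k\|\cdot-z_k\|_p$ on $K$, with $c_k\ge0$, then $\|S_{\lambda,u}\|_q\le\liminf_kc_k$.
\item[\rm(ii)] There are $x_k\in K$ with $(x_k-\bx)/t_k\to u$ and $\limsup_k\|a_\lambda(\cdot,x_k)\|_q\le\|S_{\lambda,u}\|_q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $\delta>0$. The sets $A_k:=\{|z_k-\bx-t_ku|<\delta t_k/2\}$ satisfy $\mu(A_k)\to1$. By \eqref{eq:S}, it suffices to show that $\beta:=b_\lambda^{t_k,\delta}1_{A_k}$ has $\|\beta\|_q\le c_k$. Assume $\|\beta\|_q>0$ and put $R:=\tau(\beta/\|\beta\|_q)^{q-1}$, with $\tau>0$ so small that $R\le\delta t_k/2$. Then $\|R\|_p=\tau$ and $\int\beta R\,d\mu=\tau\|\beta\|_q$.

For $0\le c<\beta(\omega)$, minimize $f_{\lambda,\omega}+c|\cdot-z_k(\omega)|$ over the closed ball of radius $R(\omega)$ around $z_k(\omega)$. An interior minimizer would have slope at most $c$, which is impossible. So the minimizer lies on the sphere. Letting $c\uparrow\beta(\omega)$, we see that the minimum of $f_{\lambda,\omega}$ over the ball is at most $f_{\lambda,\omega}(z_k(\omega))-\beta(\omega)R(\omega)$. A measurable selection $z\in K$ of minimizers satisfies $\|z-z_k\|_p\le\tau$ and $\ip{\lambda}{\Phi(z_k)-\Phi(z)}\ge\tau\|\beta\|_q$. For small $\tau$, local minimality gives $\|\beta\|_q\le c_k$.

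(ii) Fix $\delta$. Where the set defining $b_\lambda^{t_k,\delta}(\omega)$ is nonempty, select measurably a point of it with slope at most $b_\lambda^{t_k,\delta}(\omega)+\delta$. Elsewhere take $x[u,t_k](\omega)$. The resulting $x\in K$ has $\|(x-\bx)/t_k-u\|_p\le\delta+o(1)$ and $\|a_\lambda(\cdot,x)\|_q\le\|b_\lambda^{t_k,\delta}\|_q+\delta$. Now use \eqref{eq:S} and let $\delta=\delta_k$ tend to zero slowly enough.
\end{proof}

\section{Exact Conditions for Directional Metric Subregularity}\label{sec:main}
We first separate the two constraints. For the pointwise one, nothing is gained by localizing or by fixing a direction.

\begin{theorem}\label{thm:pointwise}
Let $Y$ be a Banach space and let $u$ be admissible. Then $F$ is metrically subregular at $\bx$ in the direction $u$ if and only if $G$ is, and there is $\kappa_1>0$ such that
\begin{equation}\label{eq:global}
 \dist(\xi,C(\omega))\le\kappa_1\gamma(\omega,\xi)\quad\text{for all }\xi\in\R^n,\ \text{for a.e. }\omega .
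\end{equation}
\end{theorem}
\begin{proof}
Let the error bound for $F$ hold with constant $\kappa$ on a small $\mathcal V_\delta$. Restricting it to $K$ gives subregularity of $G$. By admissibility and the error bound, the open set $\mathcal V_\delta$ contains some $z\in\cF$.

If \eqref{eq:global} fails for $\kappa_1=2\kappa$, it fails for some $\xi\in\mathbb Q^n$ on a set of positive measure. On a subset $A$ of positive measure, $\dist(\xi,C(\omega))\ge\eta$ and $|\xi-z(\omega)|\le1/\eta$ for some $\eta>0$. Let $x$ equal $\xi$ on a set $E\subset A$ of small positive measure, and $z$ elsewhere. Then $x\in\mathcal V_\delta$, and $D:=\|1_E\dist(\xi,C(\cdot))\|_p$ satisfies
\[
 D\le\dist(x,\cF)\le\kappa\|1_E\gamma(\cdot,\xi)\|_p+\kappa L\mu(E)/\eta\le D/2+\kappa L\mu(E)/\eta .
\]
Since $D\ge\eta\mu(E)^{1/p}$, this is impossible as $\mu(E)\to0$.

Conversely, let $x=\bx+tu'\in\mathcal V_\delta$ have $\dist(0,F(x))<\delta t$, and let $x_1\in K$ be its pointwise projection. Then $\|x-x_1\|_p\le\kappa_1\|\gamma(\cdot,x)\|_p<\kappa_1\delta t$ and $\rho(x_1)\le\rho(x)+L\|x-x_1\|_p$. For small $\delta$ the estimate for $G$ applies to $x_1$, and the triangle inequality gives the estimate for $F$.
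\end{proof}

The next lemma says that a multiplier admitting no local descent must satisfy the reverse of Pontryagin's inequality.

\begin{lemma}\label{lem:reverse}
Let $G$ be metrically subregular at $\bx$. If $\lambda\in\widehat N(P(\bx);\Lambda)$ and $a_\lambda(\omega,\bx(\omega))=0$ a.e., then $\ip{\lambda}{\varphi(\omega,\xi)}\le0$ for all $\xi\in C(\omega)$, for a.e.\ $\omega$.
\end{lemma}
\begin{proof}
We may take $|\lambda|=1$. Given $w\in K$, apply Lemma~\ref{lem:needle} to $\bx$ and $w$. The resulting points satisfy $P(x_\theta)=P(\bx)+\theta\Phi(w)+o(\theta)$. Hence there are $x_\theta'\in\cF$ with $\|x_\theta'-x_\theta\|_p=O(\theta)$. Since $P(x_\theta')-P(\bx)=O(\theta)$ and $\lambda$ is a Fr\'echet normal, $\ip{\lambda}{P(x_\theta')-P(\bx)}\le o(\theta)$. Since $\|a_\lambda^r(\cdot,\bx)\|_q\to0$ as $r\downarrow0$, Lemma~\ref{lem:upper} and \eqref{eq:H} give $\ip{\lambda}{P(x_\theta)-P(x_\theta')}\le o(\theta)$. Adding the two inequalities, we obtain $\ip{\lambda}{\Phi(w)}\le0$.
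\end{proof}

We can now state the main result. We use $1/0=\infty$ and $1/\infty=0$.

\begin{theorem}\label{thm:main}
Let $\Lambda\subset\R^m$ be closed, let $P$ be integrally smooth at $\bx$, and let $u$ satisfy \eqref{eq:D}. Then $\reg(G;\bx,u)\le1/\sigma(\bx,u)$. Moreover,
\begin{equation}\label{eq:main}
 \subreg(G;\bx,u)=\reg(G;\bx,u)=\frac1{\sigma(\bx,u)}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $u=0$ and $\bx$ is not extremal;
\item[\rm(ii)] $u=0$, $\Lambda=\{0\}$ and $\bx$ is not degenerate;
\item[\rm(iii)] the data are tame and $P'(\bx;T_K)=\R^m$;
\item[\rm(iv)] the data are tame, $\Lambda=\{0\}$ and $P'(\bx;T_K)$ spans $\R^m$.
\end{enumerate}
In these cases, subregularity in the direction $u$, regularity in the direction $u$ and \eqref{eq:NA} are equivalent.
\end{theorem}

\begin{proof}
Below, $\varepsilon_k\to0$ denotes a constant in \eqref{eq:H} on a shrinking ball around $\bx$ that contains the points of index $k$ in its interior.

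\textbf{Step 1: The upper bound.}
Let $0<\kappa<\reg(G;\bx,u)$. There are $t_k\downarrow0$, $y_k=o(t_k)$ and $x_k\in K$ with $(x_k-\bx)/t_k\to u$ such that $\rho_k:=\dist(P(\cdot)-y_k,\Lambda)$ satisfies
\[
 \rho_k(x_k)=o(t_k),\qquad \dist(x_k,G^{-1}(y_k))>\kappa\rho_k(x_k).
\]
Apply Ekeland's principle on the intersection of $K$ with a fixed small closed ball around $\bx$. It gives $z_k$ with $\|z_k-x_k\|_p\le\kappa\rho_k(x_k)$ and $\rho_k(z_k)\le\rho_k(x_k)$ that locally minimizes $\rho_k+\kappa^{-1}\|\cdot-z_k\|_p$ on $K$. In particular, $\rho_k(z_k)>0$ and $(z_k-\bx)/t_k\to u$. Let $s_k\in\Lambda$ be nearest to $P(z_k)-y_k$, and put
\begin{equation}\label{eq:lambda}
 \lambda_k:=\frac{P(z_k)-y_k-s_k}{\rho_k(z_k)}\in\widehat N(s_k;\Lambda).
\end{equation}
We have $(s_k-P(\bx))/t_k\to v$, so along a subsequence $\lambda_k$ tends to a unit vector $\lambda\in N(P(\bx);\Lambda;v)$. Furthermore,
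\[
 \rho_k(x)\le|P(x)-y_k-s_k|=\rho_k(z_k)+\ip{\lambda_k}{P(x)-P(z_k)}+o(\|x-z_k\|_p).
\]
Thus Lemma~\ref{lem:limit}(i) applies with $c_k=\kappa^{-1}+\varepsilon_k+\ell|\lambda_k-\lambda|+1/k$, and $\sigma(\bx,u)\le1/\kappa$. This proves the upper bound. As $\subreg\le\reg$, it remains to show that $\subreg(G;\bx,u)\ge1/\sigma(\bx,u)$ when the left side is finite.

\textbf{Step 2: Test points in cases (i) and (iii).}
Let $\lambda\in N(P(\bx);\Lambda;v)$ be a unit vector. Choose $t_k\downarrow0$, $s_k\in\Lambda$ and unit vectors $\lambda_k\in\widehat N(s_k;\Lambda)$ with $(s_k-P(\bx))/t_k\to v$ and $\lambda_k\to\lambda$. Take $x_k$ from Lemma~\ref{lem:limit}(ii).

In case (i), choose $c>0$ and $w_i\in K$ with $\Phi(w_i)=ce_i$ for $i=1,\dots,2m$, and put $w_{i,k}:=w_i$ and $\tau_k:=c$. In case (iii), choose $h_i\in T_K$ with $P'(\bx;h_i)=v+e_i$, and put $w_{i,k}:=x[h_i,t_k]$ and $\tau_k:=t_k$. In both cases,
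\begin{gather*}
 \Phi(w_{i,k})-\Phi(x_k)=\tau_k(e_i+o(1)),\qquad \|w_{i,k}-x_k\|_p=O(\tau_k),\\
 \beta_k:=|s_k-P(x_k)|/\tau_k+1/k\to0 .
\end{gather*}
For $\zeta\in\R^m$ with $|\zeta|\le2\beta_k$, let $x_k(\zeta)$ be the point given by Lemma~\ref{lem:needle} for $x_k$, the $w_{i,k}$ and $\alpha=(\zeta_+,\zeta_-)$, where $\zeta=\zeta_+-\zeta_-$ is the decomposition into positive and negative parts. Uniformly in $\zeta$,
\begin{equation}\label{eq:test}
 \mu\{x_k(\zeta)\ne x_k\}\le\theta_k:=2\sqrt m\,\beta_k,\qquad \|x_k(\zeta)-x_k\|_p=o(\tau_k).
\end{equation}
By \eqref{eq:H} and \eqref{eq:needle},
\[
 P(x_k(\zeta))=P(x_k)+\tau_k\bigl(\zeta+R_k(\zeta)\bigr),
\]
where $R_k$ is continuous and $|R_k|\le\beta_k$ for large $k$. For $|y|\le\beta_k$, Brouwer's theorem gives a fixed point of $\zeta\mapsto y-R_k(\zeta)$. Hence, for every $\eta\in(0,\tau_k/k]$, one of the points $x_k(\zeta)$, denoted by $x_{k,\eta}$, satisfies
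\[
 P(x_{k,\eta})=s_k+\eta\lambda_k .
\]

\textbf{Step 3: The lower bound in cases (i) and (iii).}
Let $\kappa>\subreg(G;\bx,u)$. We have $\rho(x_{k,\eta})\le\eta\le\tau_k/k$. By \eqref{eq:test}, the points $x_{k,\eta}$ tend to $\bx$ in case (i), and $(x_{k,\eta}-\bx)/t_k\to u$ in case (iii), uniformly in $\eta$. So for large $k$ there are $x_{k,\eta}'\in\cF$ with $\|x_{k,\eta}'-x_{k,\eta}\|_p\le\kappa\eta$.

Fix such a $k$ and let $\eta\downarrow0$. Since $P(x_{k,\eta}')\in\Lambda$ lies within $O(\eta)$ of $s_k$, we have $\ip{\lambda_k}{P(x_{k,\eta}')-s_k}\le o(\eta)$. Lemma~\ref{lem:upper} now yields
\begin{align*}
 \eta-o(\eta)&\le\ip{\lambda_k}{P(x_{k,\eta})-P(x_{k,\eta}')}\\
 &\le\Bigl(\|a_\lambda^r(\cdot,x_k)\|_q+\ell\theta_k^{1/q}+\ell(\kappa\eta/r)^{p-1}+\ell|\lambda_k-\lambda|+\varepsilon_k\Bigr)\kappa\eta .
\end{align*}
Divide by $\eta$, and let $\eta\downarrow0$, then $r\downarrow0$, then $k\to\infty$. We get $1\le\kappa\|S_{\lambda,u}\|_q$, which proves \eqref{eq:main}.

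\textbf{Step 4: Cases (ii) and (iv).}
In case (ii), suppose that $\lambda\ne0$ satisfies \eqref{eq:extremal} at $\bx$. Then $a_\lambda(\cdot,\bx)=0$, and Lemma~\ref{lem:reverse} shows that $\bx$ is degenerate. So $\bx$ is not extremal, and case (i) applies.

In case (iv), we may assume $v=0$, since otherwise $\sigma(\bx,u)=\infty$. By Lyapunov's theorem, $P'(\bx;T_K)$ is a convex cone. If it equals $\R^m$, case (iii) applies. Otherwise there is a unit vector $\lambda$ that is nonnegative on it. By the spanning assumption, $d:=P'(\bx;w)$ satisfies $\ip{\lambda}{d}>0$ for some $w\in T_K$. For a.e.\ $\omega$, the function $\ip{\lambda}{\varphi'(\omega;\cdot)}$ is nonnegative on $T(\bx(\omega);C(\omega))$, whence $a_\lambda(\omega,\bx(\omega))=0$.

Let $E$ be $\theta$-balanced for $\varphi'(\cdot;w)$ and $\varphi'(\cdot;u)$, and let $u_\theta$ equal $w$ on $E$ and $u$ elsewhere. Then $P'(\bx;u_\theta)=\theta d$, and $u_\theta\to u$ as $\theta\downarrow0$. Fix a small $\theta>0$. For small $t$, subregularity gives $x_t\in\cF$ with $\|x_t-x[u_\theta,t]\|_p\le c_1\theta t$, where $c_1$ does not depend on $\theta$. By \eqref{eq:H}, $\Phi(x_t)=o(t)$. Apply Lemma~\ref{lem:upper} with $x=x_1=\bx$ and with $x_2$ equal to $\bx$ on $E$ and to $x_t$ elsewhere. It gives $\int_{\Omega\setminus E}\ip{\lambda}{\varphi(\cdot,x_t)}\,d\mu\ge-o(t)$. Therefore
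\[
 o(t)\ge\int_E\ip{\lambda}{\varphi(\cdot,x_t)}\,d\mu\ge t\theta\ip{\lambda}{d}-\ell\theta^{1/q}c_1\theta t-o(t).
\]
So $\ip{\lambda}{d}\le\ell c_1\theta^{1/q}$ for all small $\theta$, a contradiction.
\end{proof}

Cases (i) and (ii) require no differentiability of the integrand and no regularity of the sets. The subdifferentials in \eqref{eq:NA} are finite-dimensional, and no convex hull is taken.

In finite dimensions, compactness of the sphere allows one to pass from nonzero directions to the ordinary property. The modulus formula provides a substitute.

\begin{corollary}\label{cor:sup}
If the data are tame and $P'(\bx;T_K)=\R^m$, then
\[
 \subreg(G;\bx,0)=\sup_{u\ne0}\subreg(G;\bx,u).
\]
\end{corollary}
\begin{proof}
The inequality $\ge$ is immediate. Choose $h_\pm\in T_K$ with $P'(\bx;h_\pm)=\pm e_1$, and disjoint sets $E_\pm$ that are $\theta$-balanced for $\varphi'(\cdot;h_\pm)$. Then $u:=h_+1_{E_+}+h_-1_{E_-}\in T_K$ is nonzero and $P'(\bx;u)=0$. Outside $E_+\cup E_-$ we have $S_{\lambda,u}=S_{\lambda,0}$. Hence $\sigma(\bx,u)\le\sigma(\bx,0)+\ell(2\theta)^{1/q}$. Apply \eqref{eq:main} and let $\theta\downarrow0$.
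\end{proof}

We next turn to joint directional pseudo-normality and quasi-normality \cite[Definition~4.11]{MY}. When $g(\omega,\xi)=\xi$, each of them forbids sequences $t_k\downarrow0$, $z_k\in K$, $x_k\in X$, $s_k\in\Lambda$ and $\lambda_k$, $z_k^*$, $x_k^*$ such that
\begin{equation}\label{eq:MY}
\begin{gathered}
 \frac{z_k-\bx}{t_k}\to u,\qquad\frac{x_k-\bx}{t_k}\to u,\qquad P(x_k)-s_k=o(t_k),\\
 \lambda_k\in\widehat N(s_k;\Lambda),\quad|\lambda_k|=1,\quad z_k^*\in\widehat N(z_k;K),\\
 x_k^*\in\widehat\partial\ip{\lambda_k}{P}(x_k),\quad\|z_k^*+x_k^*\|_q\to0,
\end{gathered}
\end{equation}
and a sign condition on $P(x_k)-s_k$ holds. In admissible directions, both imply subregularity of $F$ \cite[Theorem~4.12 and Corollary~4.13]{MY}.

\begin{corollary}\label{cor:MY}
Let $g(\omega,\xi)=\xi$, let $\varphi(\omega,\cdot)$ be $C^1$ near $\bx(\omega)$ for a.e.\ $\omega$, and let $u$ be admissible and satisfy \eqref{eq:D}. In each of the cases {\rm(i)--(iv)} of Theorem~\ref{thm:main}, joint directional pseudo-normality and joint directional quasi-normality are both equivalent to metric subregularity of $F$ in the direction $u$.
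\end{corollary}
\begin{proof}
Subregularity gives $\sigma(\bx,u)>0$, so it suffices to show that \eqref{eq:MY} forces $\sigma(\bx,u)=0$. Let $Ah:=\int\nabla\varphi(\cdot,\bx)h\,d\mu$. The Lipschitz constant of $\xi\mapsto\varphi(\omega,\xi)-\nabla\varphi(\omega,\bx(\omega))\xi$ on the $r$-ball around $\bx(\omega)$ is at most $2\ell$ and tends to $0$ with $r$. By H\"older's inequality and dominated convergence, $\Phi$ and $P$ are strictly differentiable at $\bx$ with derivative $A$. Along a subsequence, $\lambda_k\to\lambda\in N(P(\bx);\Lambda;v)$. Hence $x_k^*\to A^*\lambda$ and $z_k^*\to-A^*\lambda$ in norm. Lemma~\ref{lem:limit}(i) then applies with $c_k\to0$.
\end{proof}

\section{Exact Conditions for Equations and Convex Constraints}\label{sec:extremal}
We now allow $\bx$ to be extremal. For equations we also allow degeneracy and an arbitrary Banach space $Y$. In that setting unit multipliers can tend weak$^*$ to zero, which \cite{MY} prevents by a normal compactness assumption. The next theorem shows that subregularity itself makes the effective image space finite-dimensional.

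\begin{theorem}\label{thm:equations}
Let $Y$ be a Banach space, let $\Lambda=\{0\}$, and let $P$ be integrally smooth at $\bx$. Let $V$ be the closed linear span of $\Phi(K)$. Then $G$ is metrically subregular at $\bx$ if and only if $\dim V<\infty$ and, for some (equivalently, every) bounded projection $\pi$ of $Y$ onto $V$:
\begin{enumerate}
\item[\rm(a)] for $x\in K$ near $\bx$, the equation $\pi P(x)=0$ implies $P(x)=0$;
\item[\rm(b)] the mapping $\pi P:K\to V$ is metrically regular at $\bx$.
\end{enumerate}
When $\dim V<\infty$, condition {\rm(b)} holds if and only if no nonzero $\lambda\in V^*$ satisfies $0\in\partial\bigl(\ip{\lambda}{\pi\varphi(\omega,\cdot)}+\delta_{C(\omega)}\bigr)(\bx(\omega))$ a.e.
\end{theorem}

\begin{proof}
If $0<\dim V<\infty$, then $\pi P$ is integrally smooth with integrand $\pi\varphi$, and $\bx$ is nondegenerate for it. So the last assertion follows from Theorem~\ref{thm:main}(ii). It is trivial for $V=\{0\}$. Conditions (a) and (b) clearly imply subregularity. For the converse, let $\kappa>\subreg(G;\bx,0)$.

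\textbf{Step 1: Reversing a needle.}
Let $w\in K$ with $\Phi(w)\ne0$. Approximate $\varphi(\cdot,w)$ in $L^1(\Omega;Y)$ by a simple function and apply Lyapunov's theorem. This gives a set $E$ that is $\theta$-balanced for $|w-\bx|$ and $|w-\bx|^p$ and satisfies $\|\int_E\varphi(\cdot,w)\,d\mu-\theta\Phi(w)\|\le\theta^2$. The same approximation shows that the closure of $\Phi(K)$ is convex.

Let $x$ equal $w$ on $E$ and $\bx$ elsewhere. Then $P(x)=\theta\Phi(w)+o(\theta)$, so for small $\theta$ there is $x'\in\cF$ with $\|x'-x\|_p\le t:=\kappa\theta\|\Phi(w)\|$. By \eqref{eq:H}, $\Phi(x')-\Phi(x)=-\theta\Phi(w)+o(\theta)$. The set $E$ contributes at most $\ell\theta^{1/q}t=o(\theta)$ to this difference. Hence the point $x^t\in K$, equal to $\bx$ on $E$ and to $x'$ elsewhere, satisfies
\begin{equation}\label{eq:reverse}
 \|x^t-\bx\|_p\le t,\qquad \frac{\Phi(x^t)}t\to-\frac{\Phi(w)}{\kappa\|\Phi(w)\|}\quad(t\downarrow0).
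\end{equation}
The closed cone generated by $\Phi(K)$ is therefore convex and symmetric, so it equals $V$.

\textbf{Step 2: Finite dimension.}
The argument is a nonlinear analogue of Grothendieck's theorem on closed subspaces of $L^q$ that lie in $L^\infty$ \cite{Gro}. For $x\in K$, every integral $\int_E\varphi(\cdot,x)\,d\mu$ lies in $V$, so $\varphi(\omega,x(\omega))\in V$ a.e. Choose $\delta,M>0$ with $2\ell(\delta+M^{1-p})\le1/(4\kappa)$. Partition the closed $M$-ball of $\R^n$ into $J$ cells of diameter at most $\delta$.

Suppose that $\dim V=\infty$. By Dvoretzky's theorem \cite{Dvo}, for every $N$ there are $\lambda_1,\dots,\lambda_N\in V^*$ with $|\zeta|\le\|\sum_j\zeta_j\lambda_j\|\le2|\zeta|$ for all $\zeta\in\R^N$. Thus
\[
 1\le\|\lambda_j\|\le2,\qquad\sum_j|\ip{\lambda_j}{y}|\le2\sqrt N\,\|y\|\quad(y\in V).
\]
By Step~1, there are $w_j\in K$ with $\ip{\lambda_j}{\Phi(w_j)}>\|\Phi(w_j)\|/2$. For one sufficiently small $t$, \eqref{eq:reverse} gives points $x_j=\bx+th_j\in K$ with $\|h_j\|_p\le1$ and $|\ip{\lambda_j}{\Phi(x_j)}|\ge t/(2\kappa)$.

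Fix $\omega$, and group the indices with $|h_j(\omega)|\le M$ by the cell that contains $h_j(\omega)$. Within a group, all vectors $\varphi(\omega,x_j(\omega))$ lie within $\ell\delta t$ of one of them, whose norm is at most $\ell Mt$. For the other indices, $|h_j(\omega)|\le M^{1-p}|h_j(\omega)|^p$. Hence
\[
 \sum_j|\ip{\lambda_j}{\varphi(\omega,x_j(\omega))}|
 \le2\ell t\Bigl(JM\sqrt N+\delta N+M^{1-p}\sum_j|h_j(\omega)|^p\Bigr).
\]
Integration gives $N/(4\kappa)\le2\ell JM\sqrt N$, which fails for large $N$.

\textbf{Step 3: Reduction.}
Let $\pi$ be a bounded projection onto $V$. Since $(I-\pi)\Phi=0$ on $K$, the mapping $(I-\pi)P$ has an arbitrarily small Lipschitz constant on $K$ near $\bx$. It vanishes on $\cF$. Thus, for $x\in K$ near $\bx$,
\[
 \dist(x,\cF)\le\kappa\|P(x)\|\le\kappa\|\pi P(x)\|+\tfrac12\dist(x,\cF).
\]
This proves (a) and subregularity of $\pi P$ on $K$. Condition (b) is trivial if $V=\{0\}$, and follows from Theorem~\ref{thm:main}(ii) otherwise.
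\end{proof}

We return to $Y=\R^m$. If $\bx$ is nondegenerate, then for each $d\in\operatorname{int}\Phi(K)$ there are $c>0$ and $w_0,\dots,w_{2m}\in K$ with
\begin{equation}\label{eq:w}
 \Phi(w_0)=d,\qquad\Phi(w_i)=d+ce_i\quad(i=1,\dots,2m).
\end{equation}
A point that carries a nearly intact needle of $w_0$ cannot be extremal.

\begin{lemma}\label{lem:certificate}
Let $P$ be integrally smooth at every point near $\bx$, and assume \eqref{eq:w}. There are $\delta_0>0$ and a ball $U$ around $\bx$ with the following property. Let $\theta_0>0$, and let $E_0$ be $\theta_0$-balanced for all $\varphi(\cdot,w_i)$ and $|w_i-w_0|$. Then every $z\in K\cap U$ with $\|(z-w_0)1_{E_0}\|_p\le\delta_0\theta_0^{1/p}$ is nonextremal.
\end{lemma}
\begin{proof}
Let $z^i$ equal $w_i$ on $E_0$ and $z$ elsewhere. We have $\|(z-w_0)1_{E_0}\|_1\le\delta_0\theta_0$. By Lemma~\ref{lem:compare},
\[
 |\Phi_z(z^i)-\theta_0ce_i|\le\theta_0\bigl(\ell\delta_0+\varepsilon(\|w_i-w_0\|_1+\delta_0)\bigr)<\theta_0c/\sqrt m
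\]
if $\delta_0$ and $U$ are small. Every unit vector $\lambda$ has $\ip{\lambda}{e_i}\le-1/\sqrt m$ for some $i$, and then $\ip{\lambda}{\Phi_z(z^i)}<0$.
\end{proof}

\begin{theorem}\label{thm:dense}
Let $\Lambda\subset\R^m$ be closed, let $P$ be integrally smooth at every point near $\bx$, and let $\bx$ be nondegenerate. Suppose that $\dist(x,\cF)\le\kappa\rho(x)$ on $K\cap W$, where $W$ is an open subset of a sufficiently small ball around $\bx$, for instance a directional neighborhood. Then $\reg(G;z,0)\le\kappa$ for all $z$ in a relatively open dense subset of $\cF\cap W$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}(i), the bound holds at all nonextremal $z\in\cF\cap W$. These points form a relatively open set, because $z\mapsto\Phi_z(w)$ is continuous for each $w$ by Lemma~\ref{lem:compare}. To prove density, take $z\in\cF\cap W$ and replace it by $w_0$ on a set $E_0$ that is $\theta_0$-balanced for $|w_0-z|$ and for the functions in Lemma~\ref{lem:certificate}. The new point tends to $z$ as $\theta_0\downarrow0$, and its residual is $O(\theta_0)$. So it lies within $O(\theta_0)=o(\theta_0^{1/p})$ of a feasible point, which is nonextremal by Lemma~\ref{lem:certificate}.
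\end{proof}

For convex $\Lambda$ there is a converse. In the next theorem, $\sigma(z,0)$ is computed with $\varphi_z$.

\begin{theorem}\label{thm:convex}
Let $\Lambda\subset\R^m$ be closed and convex, let $P$ be integrally smooth at every point near $\bx$, and let $\bx$ be nondegenerate. Then $G$ is metrically subregular at $\bx$ if and only if:
\begin{enumerate}
\item[\rm(a)] no nonzero $\lambda\in N(P(\bx);\Lambda)$ satisfies \eqref{eq:extremal} at $\bx$;
\item[\rm(b)] $\sigma(z,0)$ is bounded away from zero over the nonextremal $z\in\cF$ near $\bx$.
\end{enumerate}
\end{theorem}

\begin{proof}
Subregularity implies (a) by Lemma~\ref{lem:reverse} and nondegeneracy. It implies (b) by Theorem~\ref{thm:main}(i) at $z$. For the converse, we restore feasibility by needles and then exchange the needles for a correction that is small in $L^p$.

\textbf{Step 1: Constants.}
By (a) and the separation theorem, there is $d\in\operatorname{int}\Phi(K)$ with $P(\bx)+d\in\Lambda$. Choose $c$ and $w_i$ as in \eqref{eq:w}. Take a closed ball $U$ around $\bx$ on which Lemma~\ref{lem:certificate} applies and $P$ is $L$-Lipschitz for $\|\cdot\|_1$. By (b) and Theorem~\ref{thm:main}, we may assume that, for some $\kappa$, every nonextremal $z\in\cF\cap U$ has $\subreg(G;z,0)<\kappa$. Put
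\[
 A:=4\kappa L+2,\qquad
 c_1:=\frac{4m}c\,\sup_{x\in U}\max_i\bigl(A\|w_i-x\|_1+\|w_i-x\|_p^p\bigr).
\]
Let $x\in K$ be close to $\bx$ with $\rho:=\rho(x)>0$. Set $\theta:=4m\rho/c$ and $\theta_0:=(c_1\rho/\delta_0)^p$. Note that $\theta_0=o(\rho)$ as $x\to\bx$.

\textbf{Step 2: A feasible needle variation.}
Apply Lemma~\ref{lem:needle} to $x,w_0,\dots,w_{2m}$, prescribing the functions of Lemma~\ref{lem:certificate}. For $\zeta\in\R^m$ with $|\zeta|\le1$, take
\[
 \alpha_0=\theta_0,\qquad\alpha_i=\frac{\theta(1+\zeta_i)}{2m},\qquad\alpha_{m+i}=\frac{\theta(1-\zeta_i)}{2m}\quad(1\le i\le m).
\]
By \eqref{eq:H} and \eqref{eq:needle}, $P(x_\alpha)=P(x)+\theta d+4\rho\zeta+o(\rho)$, uniformly in $\zeta$. Let $s\in\Lambda$ be nearest to $P(x)$, and put $y:=(1-\theta)s+\theta(P(\bx)+d)\in\Lambda$. Then $P(x_\alpha)-y=4\rho\zeta+R(\zeta)$, where $R$ is continuous and $|R|\le\rho+o(\rho)$. Brouwer's theorem gives $\zeta$ for which $z_0:=x_\alpha$ has $P(z_0)=y$. Thus $z_0\in\cF\cap U$.

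Put $E_0:=E_0(\theta_0)$ and $E:=\bigcup_{i\ge1}E_i(\alpha_i)$, so that $\mu(E)=\theta$. Let $x'$ equal $w_0$ on $E_0$ and $x$ elsewhere. Then $z_0=x'$ outside $E$.

\textbf{Step 3: Removing the needles on $E$.}
Define
\[
 \Psi(z):=\|(z-x')1_{\Omega\setminus E}\|_p+A\|(z-x')1_E\|_1+\|z-x'\|_p^p .
\]
Then $\Psi(z_0)\le c_1\rho$. By Fatou's lemma and the Lipschitz property of $P$, the set $\cF\cap U$ is complete for $\|\cdot\|_1$, and $\Psi$ is lower semicontinuous on it. Ekeland's principle gives $z\in\cF\cap U$ with $\Psi(z)\le c_1\rho$ that minimizes $\Psi+\|\cdot-z\|_1$ over $\cF\cap U$. Since $\|(z-w_0)1_{E_0}\|_p\le c_1\rho=\delta_0\theta_0^{1/p}$, the point $z$ is nonextremal. Also $\|z-x'\|_p^p\le c_1\rho$. So, for $x$ close to $\bx$, the point $z$ is interior to $U$, we have $A\theta^{1/q}\le1$, and $\Psi$ is $3$-Lipschitz near $z$ for $\|\cdot\|_p$.

Suppose that $z\ne x'$ on a subset of $E$ of positive measure. Reset $z$ to $x'$ on a part of that subset of very small positive measure. Call the result $z_1$, and put $\beta:=\|z_1-z\|_1>0$. Then $z_1\in K$, $\Psi(z_1)\le\Psi(z)-A\beta$ and $\rho(z_1)\le L\beta$. Subregularity at $z$ gives $z_2\in\cF\cap U$ with $\|z_2-z_1\|_p\le\kappa L\beta$. Consequently,
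\[
 \Psi(z_2)+\|z_2-z\|_1\le\Psi(z)+(-A+3\kappa L+1+\kappa L)\beta<\Psi(z),
\]
a contradiction. Hence $z=x'$ on $E$, and $\|z-x'\|_p\le\Psi(z)\le c_1\rho$. Finally,
\[
 \dist(x,\cF)\le\|x-x'\|_p+\|x'-z\|_p\le c_1\bigl(\|w_0-x\|_p/\delta_0+1\bigr)\rho .\qedhere
\]
\end{proof}

For smooth integral equations and inequalities over convex sets, there is a pointwise criterion even at degenerate points. We use pseudo-normality and quasi-normality in the form of \cite{BO}.

\begin{corollary}\label{cor:pseudo}
Let $P=\Phi$ and $\Lambda=\{0\}^{m_1}\times\R_-^{m-m_1}$. For a.e.\ $\omega$, let $C(\omega)$ be convex and let $\varphi(\omega,\cdot)$ be $C^1$ near $\bx(\omega)$. Call $\lambda\in N(0;\Lambda)\setminus\{0\}$ abnormal if $-\nabla\varphi(\omega,\bx(\omega))^\top\lambda\in N(\bx(\omega);C(\omega))$ a.e. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $G$ is metrically subregular at $\bx$;
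\item[\rm(ii)] every abnormal $\lambda$ satisfies $\ip{\lambda}{\varphi(\omega,\cdot)}\le0$ on $C(\omega)$ for a.e.\ $\omega$;
\item[\rm(iii)] (pseudo-normality) there are no abnormal $\lambda$ and $z_k\to\bx$ in $K$ with $\ip{\lambda}{P(z_k)}>0$;
\item[\rm(iv)] (quasi-normality) there are no abnormal $\lambda$ and $z_k\to\bx$ in $K$ with $[\lambda]_i[P(z_k)]_i>0$ for every $i$ such that $[\lambda]_i\ne0$.
\end{enumerate}
\end{corollary}
\begin{proof}
By convexity, an abnormal $\lambda$ has $a_\lambda(\cdot,\bx)=0$. So (i) implies (ii) by Lemma~\ref{lem:reverse}. Clearly (ii) implies (iii), and (iii) implies (iv). If (i) fails, take $x_k\to\bx$ in $K$ with $\dist(x_k,\cF)>k\rho(x_k)$. Repeat Step~1 of the proof of Theorem~\ref{thm:main} with $u=0$, $y_k=0$, $t_k=\|x_k-\bx\|_p^{1/2}$ and $k$ in place of $\kappa$. This is legitimate because $k\rho(x_k)<t_k^2$. It gives $z_k\to\bx$ and a unit vector $\lambda\in N(0;\Lambda)$ with $S_{\lambda,0}=0$, so $\lambda$ is abnormal. Formula \eqref{eq:lambda} gives the signs forbidden in (iv) for large $k$.
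\end{proof}

\section{Applications to Optimal Control}\label{sec:app}
Let $\Omega=[0,1]$. For a control $x\in X$, let $y_x$ solve
\[
 \dot y=f(t,y,x(t)),\qquad y(0)=y_0,
\]
and put $P(x):=\psi(y_x(1))$ with $\psi\in C^1(\R^d;\R^m)$. Assume that $f$ is measurable in $t$ and differentiable in $y$, that $f(\cdot,0,0)$ is integrable, and that $f$ and $\nabla_yf$ are Lipschitz in $(y,\xi)$ uniformly in $t$.

\begin{proposition}\label{prop:ode}
The mapping $P$ is integrally smooth at every $z\in X$, with
\[
 \varphi_z(t,\xi)=B_z(t)\bigl(f(t,y_z(t),\xi)-f(t,y_z(t),z(t))\bigr),
\]
where $\dot B_z=-B_z\nabla_yf(t,y_z,z)$ and $B_z(1)=\nabla\psi(y_z(1))$.
\end{proposition}
\begin{proof}
By Gronwall's inequality, $\Delta:=y_{x'}-y_x$ satisfies $\|\Delta\|_\infty=O(\|x'-x\|_1)$. Write
\[
 \dot\Delta=\nabla_yf(t,y_z,z)\Delta+f(t,y_z,x')-f(t,y_z,x)+e .
\]
Since $\nabla_yf$ is Lipschitz, $|e|$ is bounded by a constant multiple of
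\[
 \bigl(|y_x-y_z|+|y_{x'}-y_z|+|x'-z|\bigr)|\Delta|+|y_x-y_z|\,|x'-x| .
\]
Thus $\|e\|_1=o(\|x'-x\|_1)$ as $x,x'\to z$. Integrating $(B_z\Delta)'$ gives $B_z(1)\Delta(1)=\Phi_z(x')-\Phi_z(x)+\int_0^1B_ze\,dt$. Strict differentiability of $\psi$ yields \eqref{eq:H}.
\end{proof}

Let $H_\lambda(t,\xi):=\ip{B_{\bx}(t)^\top\lambda}{f(t,y_{\bx}(t),\xi)}$ be the Hamiltonian along $\bx$. Theorems~\ref{thm:pointwise} and~\ref{thm:main}(ii) give the following.

\begin{corollary}
Let $\Lambda=\{0\}$, and suppose that $\lambda=0$ is the only vector for which $H_\lambda(t,\cdot)$ is constant on $C(t)$ for a.e.\ $t$. Then the control system \eqref{eq:model} is metrically subregular at $\bx$ if and only if \eqref{eq:global} holds and no $\lambda\ne0$ satisfies
\[
 0\in\partial\bigl(H_\lambda(t,\cdot)+\delta_{C(t)}\bigr)(\bx(t))\quad\text{for a.e. }t .
\]
\end{corollary}

If $f$ is $C^1$ in the control and $C(t)$ is a complementarity set, the last condition excludes exactly the abnormal multipliers of pointwise M-stationarity.

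Value function constraints are a main motivation for the joint criterion in \cite{MY}. For a fixed upper-level decision, we obtain an obstruction.

\begin{corollary}
Let $J:X\to\R$ be integrally smooth at a minimizer $\bx$ of $J$ over $K$. If the constraint $J(x)-\min_KJ\le0$ is metrically subregular on $K$ at $\bx$, then $J$ is constant on $K$ near $\bx$.
\end{corollary}
\begin{proof}
On $K$, the constraint is the equation $P:=J-J(\bx)=0$, with the same residual. Since $P\ge0$ on $K$, condition (b) of Theorem~\ref{thm:equations} excludes $V=\R$. For $V=\{0\}$, condition (a) is the assertion.
\end{proof}

The next example shows that the directional moduli in Corollary~\ref{cor:sup} can all be finite without being bounded.

\begin{example}
Let $d_1,d_2,d_3\in\R^2$ be unit vectors with sum zero. Take $g(\omega,\xi)=\xi$ and
\[
 C=\bigcup_{i=1}^3\R_+d_i,\qquad P(x)=\int_\Omega x\,d\mu,\qquad\Lambda=\{0\},\qquad\bx=0 .
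\]
The data are tame, $T_K=K$ and $P'(0;T_K)=\R^2$. The admissible directions are the $u\in K$ with $\int u\,d\mu=0$. Such a $u\ne0$ takes values in each of the three open rays on a set of positive measure. On the $i$th set, $S_{\lambda,u}=|\ip{\lambda}{d_i}|$. Hence $\sigma(0,u)>0$, and the system is subregular in every nonzero direction.

However, $S_{\lambda,0}=0$ for $\lambda\perp d_1$, so the system is not subregular at $0$. If $\Omega$ is replaced by any finite set, it is subregular by Robinson's theorem on polyhedral mappings \cite{Rob}.
\end{example}

\begin{remark}
The hypotheses cannot simply be dropped. In the following examples $\bx=0$.
\begin{enumerate}
\item[(i)] For $C=[0,1]$, the equation $\int x\,d\mu=0$ is nondegenerate and not regular. It is subregular in $L^1$, and also for every $p$ if $\Omega$ is a single atom.
\item[(ii)] For $C=\R$ and $\varphi(\xi)=(\xi-1)_+-(-\xi-1)_+$, the origin is nonextremal. In $L^\infty$, the equation $\Phi(x)=0$ holds identically near $0$, so it is subregular and not regular.
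\item[(iii)] For $C=\R$, the equation $|\int x\,d\mu|=0$ is subregular, although its left side is neither regular nor locally constant. So Lipschitz continuity cannot replace integral smoothness in Theorem~\ref{thm:equations}.
\item[(iv)] For $C=\R^2$, the two inequalities $\int(\pm x_1-\min\{x_2^2,1\})\,d\mu\le0$ are subregular by Corollary~\ref{cor:pseudo}. They are not regular, since the right-hand side $(-\eta,-\eta)$ requires $\|x_2\|_p\ge\eta^{1/\min\{p,2\}}$. The origin is extremal and nondegenerate, so case (ii) of Theorem~\ref{thm:main} does not extend to inequalities.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{sec:con}
For integrally smooth joint systems in nonatomic $L^p$, $1<p<\infty$, we have characterized metric subregularity in three settings: closed sets in $\R^m$ at nonextremal points, convex sets in $\R^m$ at nondegenerate points, and equations in any Banach space at all points. In the first setting, subregularity relative to the pointwise constraint is metric regularity, with an explicit modulus. For tame data satisfying the surjectivity or rank condition, the same holds in each tangent direction. At extremal points with nonconvex $\Lambda$, we have obtained necessary conditions and a sufficient condition, but no equivalence. We give no exact criterion for infinitely many inequalities, such as pure state constraints, or for dynamics that are nonsmooth in the state.

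\end{document}
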